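\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\diag}{diag}

\title{Limited-Memory Acceleration of Soft QMDP:\\ A Temperature--Memory Law for Large Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QMDP approximates a partially observable Markov decision process by a fixed-point problem on the state space. Experiments indicate that entropy regularization makes this problem much easier for Anderson acceleration. In this paper, we determine how much regularization can help any limited-memory solver. We consider algorithms that sweep through the model in an order they do not control and keep $M$ bits per state; arithmetic is not counted. Let the rewards lie in $[0,1]$, let $H=1/(1-\gamma)$ be the effective horizon, and let $\tau$ be the temperature. We give a deterministic algorithm that solves every regularized model with polylogarithmic $M$ and $\tilde O(1+H/(1+\tau))$ sweeps. This number is optimal up to logarithmic factors when the number of states, and the number of actions divided by $M$, are polynomially large. When $M$ is polynomially large as well, we identify the minimax error: each sweep multiplies the remaining uncertainty by $\gamma$ and then subtracts $\tau\ln M$, up to a logarithmic correction to $\ln M$ and a prescribed tolerance. A weaker lower bound holds with as few as two actions. It shows that, with at least $(H/(1+\tau))^2$ states, the number of sweeps and $M$ can both be polylogarithmic if and only if $H/(1+\tau)$ is.
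\end{abstract}

\section{Introduction}

Exact planning in partially observable Markov decision processes (POMDPs) is intractable, so offline solvers rely on approximations. State-space methods such as QMDP~\cite{littman} are among the cheapest. They attach one $\alpha$-vector to each action and compute these vectors by a fixed-point iteration that sweeps through the model once per step. Their weakness is the number of sweeps, which grows in proportion to the effective horizon $H=1/(1-\gamma)$.

Anderson acceleration (AA)~\cite{anderson} tries to reduce this number by keeping a few past iterates in memory, and it has been applied to dynamic programming in~\cite{geist,sun}. Park, Shin, and Yang~\cite{park} combined AA with an entropy-regularized version of QMDP, called soft QMDP. They proved convergence, observed large savings in iterations, and argued informally that a high temperature $\tau$ helps because it makes the operator nearly affine. Their work raises a quantitative question: \emph{how many sweeps can be saved with a given temperature and a given amount of memory?}

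Existing analyses do not answer this question. Recent convergence results for AA~\cite{lerman,quartz} concern that particular method. Momentum provably accelerates the evaluation of reversible policies~\cite{goyal}, and anchoring accelerates the decay of the Bellman residual~\cite{lee}. The lower bounds in~\cite{goyal,lee} are restricted to methods that form linear combinations of past iterates and residuals. They already hold with a single action, where regularization has no effect. Round lower bounds are also known for a class of federated Q-learning algorithms~\cite{salgia} and for distributed dynamic programming on a network~\cite{shihab}. Regularized policy iteration is known to be Newton's method, with global rate $\gamma$ and local quadratic convergence~\cite{li}, but its direct implementation stores a full Jacobian.

In this paper, we study the question in the multi-pass streaming model, which has been used for linear programming~\cite{akz} and set cover~\cite{as}. An algorithm may keep $M$ bits per state and is otherwise unrestricted. This covers value iteration, AA, momentum methods and limited-memory quasi-Newton methods in finite precision. Our upper bounds use the memory for sparse sketches of the model. We do not claim that AA itself attains them.

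For models with $n$ states, $K$ actions and rewards in $[0,1]$, our results are the following.
\begin{enumerate}
\item We give a deterministic algorithm that solves soft QMDP with polylogarithmically many bits per state in $\tilde O(1+H/(1+\tau))$ sweeps. It needs no mixing or reversibility assumption (Section~\ref{sec:upper}).

\item We prove that this number of sweeps is optimal up to logarithmic factors, provided that $n$ and $K/M$ exceed fixed polynomials in $H$ and $\log K$. For every $K\ge2$ and $n\geq(H/(1+\tau))^2$, we prove a weaker bound that is still polynomial in $H/(1+\tau)$ (Section~\ref{sec:lower}).

\item We determine the minimax error after $p$ sweeps, up to $\pm\delta H$, when $n$, $M$ and $K/M$ all exceed a fixed power of $\Lambda=(1+\tau)pH\ln(nKM)/\delta$. It is
\[
\frac H2\big[\gamma^p-\tau L\,(1-\gamma^p)\big]_+,\qquad L=\ln M\pm O(\ln\Lambda),
\]
and a simulation-based algorithm attains it (Section~\ref{sec:sim}).
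\end{enumerate}
In this formula, temperature and memory enter only through the product $\tau L$. In the stated regime, additional memory therefore helps only through the regularization, and only logarithmically.

\section{Background}

This section fixes the notation and the model of computation. We write $\log$ for the binary logarithm, $[x]_+=\max\{x,0\}$, and $[U]=\{1,\dots,U\}$. Inequalities between vectors are coordinatewise, and a scalar is identified with the constant vector.

\subsection{Soft QMDP}

Consider a POMDP $(S,A,T,R,Z,O,\gamma)$ with $n=|S|\ge2$, $K=|A|\ge2$, rewards $R(s,a)\in[0,1]$ and $\gamma\in(0,1)$. For $v\in\R^S$ and $\tau>0$, define
\[
Q_v(s,a):=R(s,a)+\gamma\sum_{s'}T(s,a,s')v(s'),\qquad
(Fv)(s):=\tau\ln\Big(\frac1K\sum_{a}e^{Q_v(s,a)/\tau}\Big).
\]
For $\tau=0$, let $(Fv)(s):=\max_aQ_v(s,a)$. The operator $F$ is monotone and satisfies $F(v+c)=Fv+\gamma c$. It therefore has a unique fixed point $v^\star$, and $0\le v^\star\le H$.

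Direct substitution shows that the soft QMDP solution of~\cite{park} is
\[
\alpha^\star_\tau=Q_{v^\star}+\gamma\tau H\ln K .
\]
An estimate of $v^\star$ thus gives the $\alpha$-vectors to the same accuracy in one more sweep, and we take $v^\star$ as the object to be computed. If the observations reveal the state, $v^\star$ is also the optimal regularized value of the POMDP itself, up to the normalizing constant.

We use the following standard comparison principle.

\begin{lemma}\label{lem:comp}
Let $G:\R^S\to\R^S$ be monotone, with $G(w+c)\le Gw+\gamma c$ for all $w$ and all $c\ge0$. Then $G$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Let $u$ be its fixed point and let $a\ge0$. If $Gw\le w+a$, then $u\le w+aH$. If $Gw\ge w-a$, then $u\ge w-aH$.
\end{lemma}

Indeed, in the first case $G(w+aH)\le w+aH$, so the iterates started at $w+aH$ decrease to $u$. The second case is symmetric.

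\subsection{Limited-Memory Algorithms}

A \emph{row} of the model is a tuple $(s,a,R(s,a),T(s,a,\cdot))$. A \emph{sweep} presents all rows once. The order is arbitrary and is the same in every sweep.

A \emph{$(p,M)$-algorithm} makes $p\geq1$ sweeps, carries at most $Mn$ bits from one row to the next, and computes an estimate $\hat v$ from its final memory. It knows $n,K,\gamma,\tau$ and its current position, and it may be randomized. The computation that it performs on its memory and the current row is unrestricted.

For fixed $n,K,\gamma,\tau$, the \emph{minimax error} $\err(p,M)$ is the infimum of the numbers $e$ for which some $(p,M)$-algorithm achieves $\|\hat v-v^\star\|_\infty\le e$ with probability at least $2/3$, for every model and every order.

For example, AA applied to $F$ with a window of $w$ iterates and $b$-bit numbers has $M=O(wb)$. The AA-sQMDP algorithm of~\cite{park} works with $\alpha$-vectors, but it does not have to store them. If it starts from a vector of the form $Q_u$, all its iterates have this form, because the AA weights sum to one. Its least-squares data and safeguarding norms can be accumulated in one extra sweep per iteration, with $M=O(w^2b)$.

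\section{Acceleration with a Few Vectors of Memory}\label{sec:upper}

We first show that temperature $\tau$ divides the number of sweeps by about $\tau$, using only polylogarithmic memory per state.

\subsection{What Does the Temperature Buy?}

For $\tau>0$, the Jacobian of $F$ at $v$ is $\gamma P_v$, where
\[
\pi_v(a|s):=\frac1Ke^{(Q_v(s,a)-(Fv)(s))/\tau},\qquad P_v(s,s'):=\sum_a\pi_v(a|s)T(s,a,s').
\]
Newton's method for $v=Fv$ is soft policy iteration~\cite{pb,li}. The following estimate shows that each Newton step removes an amount of order $\tau$ from a large error, for every discount factor.

\begin{proposition}\label{pro:newton}
Let $\tau>0$, $v\le Fv$, and $E:=\|v^\star-v\|_\infty$. Then $v^+:=v+(I-\gamma P_v)^{-1}(Fv-v)$ satisfies $v^+\le Fv^+$ and
\[
\|v^\star-v^+\|_\infty\le E-\tau\big(1-e^{-E/\tau}\big)\le E-\tfrac12\min\{E,\tau\}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:newton}.

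\subsection{Newton Steps without Storing the Jacobian}

The matrix $P_v$ may have $n^2$ nonzero entries. We avoid storing it by adapting tools from directed Laplacian solvers to sweeps. These are sparse preconditioners~\cite{cohen}, degree-preserving sparsification along short cycles of a bipartite lift~\cite{chu,sv}, and diagonal scaling by continuation~\cite{ajss}.

\begin{proposition}\label{pro:solver}
Let $b$ be an integer with $2^b\ge nH$. Suppose that each sweep presents a substochastic $n\times n$ matrix $P$ as a sum of nonnegative single-entry increments that are multiples of $2^{-b}$. Let $r$ be a vector of multiples of $2^{-b}$ with $\|r\|_\infty\le2^b$. Then a deterministic algorithm with $O(b^3)$ sweeps and $O(nb^{10})$ bits returns a vector of multiples of $2^{-b}$ within $2^{-b}$ of $(I-\gamma P)^{-1}r$ in $\|\cdot\|_\infty$.
\end{proposition}

The proof is given in Appendix~\ref{app:solver}. Together, the two propositions yield our first main result.

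\begin{theorem}\label{thm:upper}
Let $\tau\ge0$, $\varepsilon\in(0,1/4)$, and $b:=\lceil\log(nKH/\varepsilon)\rceil$. There is a deterministic $(p,M)$-algorithm with
\[
p=O\Big(\Big(1+\frac H{1+\tau}\Big)b^4\Big),\qquad M=O(b^{10}),
\]
that returns $\hat v$ with $\|\hat v-v^\star\|_\infty\le\varepsilon$ on every model.
\end{theorem}

\begin{proof}
Let $\zeta:=\varepsilon/(64H^4)$ and $b':=\lceil\log(nK/\zeta)\rceil=O(b)$. The iterates lie on the grid $2^{-b'}\mathbb Z$.

Given $v$, one sweep computes a grid vector $z$ with $Fv\le z\le Fv+\zeta$. When the $i$th row $(s,a)$ of state $s$ arrives, replace $z(s)$ by
\[
\tau\ln\Big(\frac{i-1}{i}\,e^{z(s)/\tau}+\frac1i\,e^{Q_v(s,a)/\tau}\Big)
\]
and round up. This update is monotone and $1$-Lipschitz in $z(s)$, so the total error is at most $K2^{-b'}\le\zeta$. For $\tau=0$ we use a running maximum. If $\tau<1$, repeating $v\leftarrow z$ for $O(Hb)$ sweeps proves the theorem. We now assume $\tau\ge1$.

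Start from $v=0$. We maintain $v\le Fv$ and $\|v^\star-v\|_\infty\le H$, which imply $0\le Fv-v\le H$. After computing $z$, let row $(s,a)$ contribute the increment
\[
\frac1Ke^{(Q_v(s,a)-z(s))/\tau}\,T(s,a,s'),
\]
rounded down to the grid, to entry $(s,s')$ of a matrix $P$. Then $0\le P\le P_v$, and the row sums of $P$ are at least $e^{-\zeta/\tau}-\zeta\ge1-2\zeta$. Hence $\|P-P_v\|_\infty\le2\zeta$. The resolvent identity gives
\[
\|(I-\gamma P)^{-1}(z-v)-(I-\gamma P_v)^{-1}(Fv-v)\|_\infty\le H\zeta+2H^3\zeta .
\]
Proposition~\ref{pro:solver}, applied with $b'$, therefore produces a grid vector $u$ within $\xi:=4H^3\zeta$ of the Newton iterate $v^+$.

The next iterate is $v':=u-\sigma$, where $\sigma$ is a grid number in $[2H\xi,3H\xi]$. It satisfies
\[
Fv'-v'\ge Fv^+-v^+-2\xi+\sigma/H\ge0,\qquad \|v'-v^+\|_\infty\le4H\xi=\varepsilon/4 .
\]
By Proposition~\ref{pro:newton}, an error $E$ is replaced by an error of at most $E-\frac12\min\{E,\tau\}+\varepsilon/4$. While $E\ge\varepsilon$, the error decreases by at least $\frac14\min\{E,\tau\}$. Once $E\le\varepsilon$, it stays at most $\varepsilon$. Thus $O(H/\tau+b)$ Newton steps suffice, and each takes $O(b^3)$ sweeps.
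\end{proof}

From now on, $\tilde O$, $\tilde\Theta$ and the word ``polylogarithmic'' refer to fixed powers of $b$.

\section{Limits of Acceleration}\label{sec:lower}

We next show that the factor $1+\tau$ in Theorem~\ref{thm:upper} is, up to logarithms, all that regularization can provide.

\subsection{Pointer Chasing}

Let $k:=p+1$, let $U$ be even, and let $f_1,\dots,f_k:[m]\times[U]\to[U]$ be independent uniformly random functions. For each \emph{copy} $\iota\in[m]$, define pointers by
\[
y_0^\iota:=1,\qquad y^\iota_t:=f_t(\iota,y^\iota_{t-1}).
\]
The following lemma says that a sweep against the direction of the pointers advances only one step. It is a version of the classical round lower bounds for pointer chasing~\cite{nw,gm}. Appendix~\ref{app:pointer} contains a proof.

\begin{lemma}\label{lem:pointer}
Suppose that each sweep consists of blocks $k,k-1,\dots,1$, in this order, where block $t$ is determined by $f_t$. If $mU\ge100p^3Mn$, then no $(p,M)$-algorithm determines the parities of $y_k^1,\dots,y_k^m$ with probability greater than $0.6$.
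\end{lemma}

In both reductions below, each copy is encoded in $n_0\le n$ states, which are arranged in layers $1,\dots,k$. The rows of layer $t$ form part of block $t$. We take $m=\lfloor n/n_0\rfloor\ge n/(2n_0)$ disjoint copies. The remaining states are absorbing with zero reward, and rows that do not depend on the functions may be placed in any block. Lemma~\ref{lem:pointer} then applies whenever
\begin{equation}\label{eq:size}
U\ge200p^3Mn_0 .
\end{equation}
We describe one copy and omit $\iota$.

\subsection{Large Action Spaces}

Condition~\eqref{eq:size} requires many more pointers than states. A state therefore holds only a short fingerprint of a pointer. The agent names the full preceding pointer by its action, and the transition draws a fresh fingerprint of that pointer. Reducing one algebraic claim to another in this way is a familiar device in interactive proofs~\cite{cl,gkr}. Under regularization, naming one pointer out of $U$ costs about $\tau\ln U$.

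\begin{theorem}\label{thm:lower}
Let $\tau\ge0$ and $\delta\in(0,1)$, and let $p,M$ be positive integers. Let $q$ be the smallest prime that is at least $p\lceil\log K\rceil/\delta$, and set
\[
n_0:=pq^2+2,\qquad U:=200p^3Mn_0 .
\]
If $n\ge n_0$ and $K\ge U$, then
\[
\err(p,M)\ge\frac H2\Big((1-\delta)\gamma^p-\tau(1-\gamma^p)\ln(2U)\Big).
\]
\end{theorem}

\begin{proof}
Identify the elements of $[U]$ with distinct polynomials of degree less than $\lceil\log K\rceil$ over $\mathbb F_q$. This is possible because $U\le K$. Two distinct polynomials agree on at most a fraction $\delta/p$ of $\mathbb F_q$. Label the actions by elements of $[U]$ so that each label is used at least $\lfloor K/U\rfloor\ge K/(2U)$ times.

Each layer $t\le p$ has one state for every $(i,h)\in\mathbb F_q^2$. We say that this state \emph{accepts} $y\in[U]$ if $y(i)=h$. Layer $k$ has a single state, the \emph{root}, which accepts the even elements of $[U]$. A state of layer $t$ is \emph{true} if it accepts $y_t$, and \emph{false} otherwise. There is also an absorbing sink, so a copy has $n_0$ states.

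The states of layer $1$ are absorbing. Their reward is $1$ if they are true and $0$ otherwise. All other rewards are zero. At a state of layer $t\ge2$, an action with label $y$ has the following effect:
\begin{itemize}
\item if the state does not accept $f_t(y)$, the next state is the sink;
\item otherwise, the next state is $(i',y(i'))$ in layer $t-1$, with $i'$ uniform in $\mathbb F_q$.
\end{itemize}
The rows of layer $t$ depend only on $f_t$, as required.

Let $a_t$ be the smallest value of $v^\star$ at a true state of layer $t$. Then $a_1=H$. At a true state of layer $t\geq2$, the actions labeled $y_{t-1}$ lead only to true states. They make up at least a fraction $1/(2U)$ of all actions, so
\[
a_t\ge\gamma a_{t-1}-\tau\ln(2U).
\]
Consequently, a true root has value at least
\begin{equation}\label{eq:true}
H\big(\gamma^p-\tau(1-\gamma^p)\ln(2U)\big).
\end{equation}

Let $c_t$ be the largest value at a false state of layer $t$. Then $c_1=0$. Since $(Fv)(s)\le\max_aQ_v(s,a)$, all values in layer $t$ are at most $\gamma^{t-1}H$. At a false state of layer $t\geq2$, an action that avoids the sink has a label $y\ne y_{t-1}$. It therefore leads to a true state with probability at most $\delta/p$, and
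\[
c_t\le\gamma c_{t-1}+(\delta/p)\gamma^{t-1}H .
\]
Consequently, a false root has value at most $\delta\gamma^pH$.

The root is true exactly when $y_k$ is even. Suppose that an algorithm's error is less than half the difference between~\eqref{eq:true} and $\delta\gamma^pH$. Comparing its estimates at the roots with the midpoint of these two numbers gives all the parities. By Lemma~\ref{lem:pointer}, this cannot happen with probability $2/3$.
\end{proof}

\begin{cor}\label{cor:tight}
There is an absolute constant $C$ with the following property. Suppose that $n\ge CH^3\log^2K$ and $K\ge K_0:=CMH^6\log^2K$. Then $\err(p,M)<H/4$ requires
\[
p>\frac{H}{4(1+\tau\ln K_0)} .
\]
If in addition $M\ge Cb^{10}$, the least number of sweeps that guarantees accuracy $\varepsilon\in(0,1/4)$ is $\tilde\Theta(1+H/(1+\tau))$.
\end{cor}

\begin{proof}
Suppose that $p$ is at most the stated bound, and apply Theorem~\ref{thm:lower} with $\delta=1/4$. We have $q=O(p\log K)$ by Bertrand's postulate, and $p\le H$. Hence $n_0\le n$ and $2U\le K_0$ for large $C$. Since $1-\gamma^p\le p/H$,
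\[
\err(p,M)\ge\frac H2\Big(\frac34-\frac pH(1+\tau\ln K_0)\Big)\ge\frac H4 .
\]
The last assertion follows from Theorem~\ref{thm:upper} and $\ln K_0\le b$.
\end{proof}

\subsection{Small Action Spaces}

With few actions, the agent cannot name a pointer in one step. It can instead wait until a random transition proposes the right one. This gives a polynomial lower bound, whose exponent we do not claim to be sharp.

\begin{theorem}\label{thm:few}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $\beta:=H/(1+\tau)\ge2$, and $n\ge\beta^2$. If $p,M\geq1$ and $\err(p,M)<H/4$, then
\[
p^{11}M\ge c\,\beta/\log^{13}\beta .
\]
\end{theorem}

\begin{proof}
Put $\ell:=\log\beta$, and suppose that $p^{11}M<c\beta/\ell^{13}$ for a small constant $c$. Let $g$ be the power of two in $(\beta/(32p\ell),\beta/(16p\ell)]$. Then $g>p^{10}M\ell^{12}/(32c)\ge4$. Let $q$ be the smallest prime that is at least $132p\ell^2$.

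Take $U=g^2$, and write a pointer as a pair $y=(y',y'')\in[g]^2$. Identify $[g]$ with distinct polynomials of degree less than $\log g$ over $\mathbb F_q$. Two of them agree on at most a fraction $\kappa:=\ell/q$ of the points. Divide the actions into two classes, each containing at least a third of them. Actions in the same class behave identically.

\emph{Construction.} Each layer $t\le p$ has one \emph{hub} for every $(i,h,i',h')\in\mathbb F_q^4$. This hub accepts $y$ if $y'(i)=h$ and $y''(i')=h'$. Layer $k$ has one hub, the root, which accepts the even elements of $[U]$. As before, a hub of layer $t$ is true if it accepts $y_t$. The hubs of layer $1$ are absorbing, with reward $1$ if they are true. All other rewards are zero.

Each hub of a layer $t\ge2$ has its own auxiliary states, which implement the following \emph{trial}.
\begin{enumerate}
\item The agent selects $r\in[g]$ by descending a binary tree rooted at the hub.
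\item At the leaf, the process stays in place with probability $\tau/(1+\tau)$, whatever the action. Otherwise it \emph{draws} $(j,i)$ uniformly from $[g]\times\mathbb F_q$. If the hub accepts $f_t(r,j)$, it moves to a decision state labeled $(j,i,r(i))$. If not, it returns to the hub.
\item At the decision state $(j,i,h)$, the agent either returns to the hub or \emph{advances}. Advancing leads to the hub $(i,h,i',j(i'))$ of layer $t-1$, with a fresh uniform $i'\in\mathbb F_q$.
\end{enumerate}
A copy has $n_0\le2pgq^6=O(p^7g\ell^{12})$ states. For small $c$, condition~\eqref{eq:size} holds. In particular $n_0\le g^2\le n$.

\emph{True root.} In layer $t$, let the agent select $r=y'_{t-1}$ and advance exactly when $j=y''_{t-1}$. It then visits only true hubs and needs $g$ trials per layer on average. A trial has at most $\log g+1$ steps at which the action matters, and on average $1+\tau$ steps at the leaf.

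At a state where the action matters, $(Fv)(s)\ge Q_v(s,a)-\tau\ln3$ for every $a$. At all other states, $(Fv)(s)=Q_v(s,a)$. By Lemma~\ref{lem:comp}, $v^\star$ is at least the value of this policy when each choice is charged $\tau\ln3$. A delay of $d$ steps before layer $1$ costs $H(1-\gamma^d)\le d$. The root therefore has value at least
\[
H-2pg(\log g+2)(1+\tau)\ge H-4pg\ell(1+\tau)\ge3H/4 .
\]

\emph{False root.} The value $v^\star$ is at most the unregularized optimal value. Interpret discounting as termination with probability $1-\gamma$ per step. The unregularized value is then $H$ times the largest probability of reaching a true hub of layer $1$. The expected number of steps is $H$, so the expected number of draws is at most $\beta$.

To succeed, the agent must advance from a false hub to a true hub. Consider a trial at a false hub of layer $t$. There are three cases.
\begin{itemize}
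\item If $(r,j)=y_{t-1}$, the hub does not accept $f_t(r,j)$, and the agent cannot advance.
\item If $j=y''_{t-1}$ and $r\ne y'_{t-1}$, a true hub can be reached only when $r(i)=y'_{t-1}(i)$. This combination has probability at most $\kappa/g$ per draw.
\item If $j\ne y''_{t-1}$, advancing reaches a true hub with probability at most $\kappa$, because $i'$ is drawn after the decision.
\end{itemize}
There are at most $p$ advances. The success probability is thus at most $\kappa(\beta/g+p)\le33p\ell^2/q\le1/4$, and the root has value at most $H/4$.

An error below $H/4$ would reveal all the parities, contradicting Lemma~\ref{lem:pointer}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:few} give a threshold that holds for every $K\ge2$. When $n\ge(H/(1+\tau))^2$, accuracy $\varepsilon<1/4$ can be guaranteed with $p$ and $M$ both polylogarithmic if and only if $H/(1+\tau)$ is polylogarithmic.

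\section{Simulation Method}\label{sec:sim}

Theorem~\ref{thm:lower} allows an algorithm to gain about $\tau\ln M$ per sweep. We now show that this gain is attainable, including its leading constant.

During a sweep, the algorithm computes the backup at its current estimate $v$. It also stores simulated transitions of the softmax policy at $v$. Simulating only the correction to a full backup is the idea of variance-reduced value iteration~\cite{swwy}. The additional observation here is that a correction of size $\tau L$ changes the softmax weights by a factor of at most $e^L$. Truncated importance sampling~\cite{ionides,cd} with about $e^L$ sampled actions therefore reproduces the nonlinear operator over this whole range.

\subsection{Algorithm}

Given $p$, $\delta\in(0,1)$ and $L\ge0$, set
\begin{gather*}
\eta:=\frac{\delta}{3p},\qquad\rho:=\frac{\eta}{2(1+\tau)},\qquad\Delta:=\tau L,\\
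J:=\lceil3e^L\rho^{-2}\ln(80np)\rceil,\qquad N:=\lceil(H/\eta)^2\ln(80npJ)\rceil .
\end{gather*}
Let $\tilde Q$ denote $Q_v$ rounded down to a multiple of $\eta$, and define
\[
z(s):=\tau\ln\Big(\frac1K\sum_ae^{\tilde Q(s,a)/\tau}\Big),\qquad\pi(a|s):=\frac1Ke^{(\tilde Q(s,a)-z(s))/\tau}.
\]
For each state $s$, we draw independent actions $a_1,\dots,a_J$ from $\pi(\cdot|s)$. For each $j$, we draw independent successors $s_{j1},\dots,s_{jN}$ from $T(s,a_j,\cdot)$. These samples define the operator
\begin{equation}\label{eq:hatG}
(\hat Gw)(s):=z(s)+\tau\ln\bigg(\frac1J\sum_{j=1}^J\exp\Big(\frac1\tau\min\Big\{\Delta,\ \frac\gamma N\sum_{i=1}^N[w-v]_+(s_{ji})\Big\}\Big)\bigg).
\end{equation}
For $\tau=0$, we put $(\hat Gw)(s):=\max_a\tilde Q(s,a)$ and draw no samples. In both cases $\hat G$ satisfies the hypotheses of Lemma~\ref{lem:comp}.

\begin{algorithm}[ht]
\caption{Sampled soft QMDP}\label{alg:sim}
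\begin{algorithmic}[1]
\State Initialize $v:=0$ and $E:=H$;
\For{$t=1,\dots,p$}
\State Make one sweep to obtain $z$ and the samples;
\State Compute the fixed point $u$ of $\hat G$ from memory;
\State Set $v:=[u-2\eta H]_+$, rounded down to multiples of $\eta$ and capped at $\eta\lfloor H/\eta\rfloor$;
\State Set $E:=[\gamma E-\Delta]_++6\eta H$;
\EndFor
\State \textbf{return} $\hat v:=v+E/2$;
\end{algorithmic}
\end{algorithm}

Line 3 can be carried out exactly with finite memory. For each state, we keep a histogram of the values $\tilde Q(s,a)\in[0,H]$ seen so far. It determines the sum of the weights $e^{\tilde Q(s,a)/\tau}$ seen so far, and at the end it determines $z(s)$. We also keep $J$ slots for each state. When a row arrives, each slot of its state is independently overwritten with $N$ fresh successors of that row. The overwriting probability is the row's weight divided by the updated sum. This is weighted reservoir sampling, so the final slots have the required distribution. The memory per state is
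\begin{equation}\label{eq:memory}
O\big(JN\log n+(H/\eta)\log K\big)\ \text{bits}.
\end{equation}

\subsection{The Temperature--Memory Law}

For $M\ge2$, define
\[
D_p(L):=H\big[\gamma^p-\tau L(1-\gamma^p)\big]_+,\qquad\Lambda:=\frac{(1+\tau)\,pH\ln(nKM)}{\delta}.
\]
For $L\geq0$, this sequence satisfies $D_0=H$ and $D_{t+1}=[\gamma D_t-\tau L]_+$.

\begin{theorem}\label{thm:law}
There is an absolute constant $C$ such that the following holds for all $\tau\ge0$, $p\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $M\ge\Lambda^C$, then Algorithm~\ref{alg:sim} with $L=\ln M-C\ln\Lambda$ is a $(p,M)$-algorithm. On every model, with probability at least $0.9$, its error is at most $\frac12D_p(L)+\delta H$.
\item[(ii)] If in addition $n\ge\Lambda^C$ and $K\ge M\Lambda^C$, then
\[
\tfrac12D_p(\ln M+C\ln\Lambda)-\delta H\ \le\ \err(p,M)\ \le\ \tfrac12D_p(\ln M-C\ln\Lambda)+\delta H .
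\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $L\le\ln M$, each of $\rho^{-1}$, $H/\eta$, $\log K$ and $\ln(80npJ)$ is $O(\Lambda)$. Also $\Lambda\ge2$. Hence~\eqref{eq:memory} is at most $e^L\Lambda^C=M$ for large $C$.

We show that the algorithm maintains
\begin{equation}\label{eq:invariant}
0\le v\le v^\star\le v+E .
\end{equation}
This holds initially. Condition on the earlier sweeps and assume~\eqref{eq:invariant}. We treat $\tau>0$. For $\tau=0$, the inequalities~\eqref{eq:two} below hold directly, with $c=E$, because $Fv-\eta\le\hat Gw\le Fv$ for every $w$.

\emph{The population operator.} Define
\[
X_w(s,a):=\min\Big\{\Delta,\ \gamma\sum_{s'}T(s,a,s')[w-v]_+(s')\Big\}
\]
and
\[
(Gw)(s):=z(s)+\tau\ln\sum_a\pi(a|s)e^{X_w(s,a)/\tau}=\tau\ln\Big(\frac1K\sum_ae^{(\tilde Q(s,a)+X_w(s,a))/\tau}\Big).
\]
Since $v+[w-v]_+=\max\{v,w\}$, we have
\begin{equation}\label{eq:pop}
Gw\le F(\max\{v,w\}),\qquad\text{and}\qquad Gw\ge Fw-\eta\ \ \text{if }\gamma(w-v)\le\Delta .
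\end{equation}

\emph{Concentration.} Fix a vector $w\le v^\star$ and a state $s$. The function $[w-v]_+$ takes values in $[0,H]$. By Hoeffding's inequality, all $J$ inner averages in~\eqref{eq:hatG} are within $\eta$ of their conditional means, except with probability $2/(80np)$. Replacing them by these means changes $(\hat Gw)(s)$ by at most $\eta$.

The variables $e^{X_w(s,a_j)/\tau}$ are independent, identically distributed, and lie in $[1,e^L]$. By the multiplicative Chernoff bound, their average is within a factor $1\pm\rho$ of their mean, except with probability
\[
2\exp(-J\rho^2e^{-L}/3)\le2/(80np).
\]
Moreover, $\tau|\ln(1\pm\rho)|\le2\tau\rho\le\eta$. A union bound over the states shows that $\|\hat Gw-Gw\|_\infty\le2\eta$, except with probability $1/(20p)$.

\emph{Progress.} Let $c:=[E-\Delta/\gamma]_+$. We need concentration only at the two vectors $v^\star$ and $v^\star-c$. By~\eqref{eq:invariant}, $\gamma(v^\star-c-v)\le\Delta$. Thus~\eqref{eq:pop} implies that, except with probability $1/(10p)$,
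\begin{equation}\label{eq:two}
\hat Gv^\star\le v^\star+2\eta,\qquad\hat G(v^\star-c)\ge v^\star-\gamma c-3\eta .
\end{equation}
Lemma~\ref{lem:comp} gives $v^\star-c-3\eta H\le u\le v^\star+2\eta H$. Applying $\hat G$ to the lower bound improves it to
\[
u=\hat Gu\ge\hat G(v^\star-c)-3\gamma\eta H\ge v^\star-\gamma c-3\eta H .
\]
The vector computed in line 5 is therefore nonnegative and at most $v^\star$, so the cap has no effect. It is also at least $v^\star-\gamma c-6\eta H$. Since $\gamma c=[\gamma E-\Delta]_+$, the invariant~\eqref{eq:invariant} holds after line 6.

With probability at least $0.9$, the invariant holds after all $p$ sweeps. By induction, the final value of $E$ is at most $D_p(L)+6p\eta H=D_p(L)+2\delta H$. The error of $\hat v$ is at most $E/2$. This proves (i) and the upper bound in (ii).

For the lower bound, the parameters of Theorem~\ref{thm:lower} satisfy $n_0\le\Lambda^C$ and $2U\le M\Lambda^C$ for large $C$. That theorem therefore applies. Together with $\err(p,M)\ge0$, it gives the left inequality in (ii).
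\end{proof}

For $\tau L>0$, the quantity $D_p(L)$ vanishes exactly when
\[
p\ge\frac{\ln\big(1+1/(\tau L)\big)}{\ln(1/\gamma)} .
\]
When $\ln M$ is much larger than $\ln\Lambda$, both values of $L$ in part (ii) are $(1+o(1))\ln M$. If $H$ and $\tau\ln M$ are also large, the displayed number of sweeps is approximately $H/(\tau\ln M)$. In this regime, doubling the temperature has the same effect as squaring the memory per state.

\section{Conclusions}

We quantified how entropy regularization helps limited-memory solvers for QMDP. At temperature $\tau$, polylogarithmic memory per state and $\tilde O(1+H/(1+\tau))$ sweeps suffice for every model. This is optimal up to logarithmic factors for sufficiently large state and action spaces. With polynomially large memory, the best possible gain per sweep on such models is $\tau\ln M$ to leading order. These are worst-case statements about sweeps and memory for the regularized problem. They do not address running time or the quality of the resulting POMDP policy.

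Two questions remain open: $(i)$ the sharp dependence on $H/(1+\tau)$ when the number of actions is bounded, and $(ii)$ the corresponding law for the regularized fast informed bound of~\cite{park}.

\appendix

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{pro:newton}}\label{app:newton}

\begin{proof}
For any vector $x$, write $(T_ax)(s):=\sum_{s'}T(s,a,s')x(s')$. The definition of $\pi_v$ gives
\begin{equation}\label{eq:shift}
F(v+x)(s)-(Fv)(s)=\tau\ln\sum_a\pi_v(a|s)e^{\gamma(T_ax)(s)/\tau}.
\end{equation}
By Jensen's inequality, $Fv^+\ge Fv+\gamma P_v(v^+-v)=v^+$. Lemma~\ref{lem:comp} now shows that both $v$ and $v^+$ are at most $v^\star$.

Let $x:=v^\star-v\in[0,E]^S$ and $g:=Fv-v\ge0$. Define
\[
\psi(t):=\tau e^{-E/\tau}(e^{t/\tau}-1).
\]
This function is convex, satisfies $\psi(0)=0$, and has derivative in $(0,1]$ on $[0,E]$. The left side of~\eqref{eq:shift} equals $x(s)-g(s)$, which lies in $[0,x(s)]$. Therefore
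\[
\gamma(P_v\psi(x))(s)\ge\sum_a\pi_v(a|s)\,\psi\big(\gamma(T_ax)(s)\big)=\psi\big(x(s)-g(s)\big)\ge\psi(x(s))-g(s).
\]
The first step is Jensen's inequality with mass $1-\gamma$ placed at zero. The second step is~\eqref{eq:shift}, and the third uses $\psi'\le1$.

We have shown that $(I-\gamma P_v)\psi(x)\le g$. Since $(I-\gamma P_v)^{-1}$ has nonnegative entries, $v^+-v\ge\psi(x)$. The function $t-\psi(t)$ is nondecreasing on $[0,E]$, so
\[
0\le v^\star-v^+\le x-\psi(x)\le E-\psi(E)=E-\tau(1-e^{-E/\tau}).
\]
Finally, $1-e^{-t}\ge\frac12\min\{t,1\}$ for all $t\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:solver}}\label{app:solver}

For a nonnegative $n\times n$ matrix $W$, let
\[
\cE_W(x):=\sum_{s,s'}W(s,s')(x(s)-x(s'))^2 .
\]
We call a nonnegative matrix $\tilde W$ a \emph{$\theta$-approximation} of $W$ if it has the same row and column sums and
\[
|x^\top(W-\tilde W)y|\le\theta\sqrt{\cE_W(x)\cE_W(y)}\qquad\text{for all }x,y .
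\]
By the Cauchy--Schwarz inequality, a sum of $\theta$-approximations is a $\theta$-approximation of the sum. Equality of the row and column sums gives $\cE_{\tilde W}(x)=\cE_W(x)+2x^\top(W-\tilde W)x\le(1+2\theta)\cE_W(x)$. Hence a $\theta_2$-approximation of a $\theta_1$-approximation is a $\theta$-approximation with
\begin{equation}\label{eq:compose}
1+2\theta=(1+2\theta_1)(1+2\theta_2).
\end{equation}

The next lemma follows the short-cycle method of~\cite{chu}; see also~\cite{sv}. We use Tropp's inequality~\cite[Theorem~1.5]{tropp}. It states that, for fixed real $n\times n$ matrices $Y_i$ and independent uniform signs $\epsilon_i$,
\[
\Pr\Big(\Big\|\sum_i\epsilon_iY_i\Big\|_2\ge t\Big)\le2n\,e^{-t^2/(2\sigma^2)},\qquad
\sigma^2:=\max\Big\{\Big\|\sum_iY_iY_i^\top\Big\|_2,\Big\|\sum_iY_i^\top Y_i\Big\|_2\Big\}.
\]

\begin{lemma}\label{lem:compress}
Let $W$ have nonnegative integer entries with sum at most $\Omega$, where $\Omega\ge2$. For each $\theta\in(0,1)$, it has an integer $\theta$-approximation with $O(n\theta^{-2}\log^6n+n\log\Omega)$ nonzero entries.
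\end{lemma}

\begin{proof}
Using binary expansions, write $W$ as a collection of $m$ directed edges whose weights are powers of two. Let $m_0$ be a large constant times the stated bound. We show that if $m>m_0$, there is an $O(\sqrt{n\log^6n/m})$-approximation consisting of at most $7m/8$ such edges. Repeat this step until at most $m_0$ edges remain. The errors are dominated by a geometric series with sum at most $\theta/2$. The lemma then follows from~\eqref{eq:compose} and $e^\theta\le1+2\theta$.

Let $\cL$ be the symmetric matrix of the form $\cE_W$, and let $\cL^\dagger$ be its pseudoinverse. The \emph{leverage} of an edge $(s,s')$ of weight $w$ is $w(\mathbf 1_s-\mathbf 1_{s'})^\top\cL^\dagger(\mathbf 1_s-\mathbf 1_{s'})$. The leverages sum to the rank of $\cL$. Thus at least $m/2$ edges have leverage at most $2n/m$, and we work only with these.

Regard an edge $(s,s')$ as joining a left copy of $s$ to a right copy of $s'$. A multigraph with $2n$ vertices and at least $4n$ edges has a subgraph of minimum degree at least three. Breadth-first search in that subgraph finds a cycle of length at most $\ell=O(\log n)$. Within each of the at most $1+\log\Omega$ weight classes, extract such cycles until fewer than $4n$ edges remain. Since $m>m_0$, the resulting edge-disjoint cycles contain at least $m/4$ edges.

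Each cycle $C$ has even length. Choose one of its two alternating halves at random, double the weights in that half, and delete the other half. This preserves all row and column sums and leaves at most $7m/8$ edges. It changes $W$ by $\sum_C\epsilon_CX_C$, where the signs are independent and each $X_C$ has zero row and column sums.

Let $w$ be the common weight on $C$. Let $\cE_C$ be the energy of its edges, with matrix $\cL_C$. The states on $C$ are connected by at most $\ell$ edges, so the values of $x$ on them differ by at most $\sqrt{\ell\,\cE_C(x)/w}$. Subtracting constants from $x$ and $y$ does not change $x^\top X_Cy$. Therefore
\begin{equation}\label{eq:cycle}
|x^\top X_Cy|\le\ell^2\sqrt{\cE_C(x)\cE_C(y)} .
\end{equation}
In particular, $X_C$ and $X_C^\top$ vanish on the kernel of $\cL$.

Put $Y_C:=\cL^{\dagger/2}X_C\cL^{\dagger/2}$ and $V_C:=\cL^{\dagger/2}\cL_C\cL^{\dagger/2}$. We have $\sum_CV_C\preceq I$, and the leverage bound gives $\|V_C\|_2\le2n\ell/m$. By~\eqref{eq:cycle}, both $Y_CY_C^\top$ and $Y_C^\top Y_C$ are at most $\ell^4\|V_C\|_2V_C$ in the semidefinite order. Hence $\sigma^2\le2n\ell^5/m$. By Tropp's inequality, some choice of signs has $\|\sum_C\epsilon_CY_C\|_2=O(\sqrt{n\log^6n/m})$, which is the required approximation.
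\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:solver}]
Let $j_*:=\lfloor\log H\rfloor$, $\gamma_j:=1-2^{-j}$, and $\Phi_j:=I-\gamma_jP$. Then $\gamma_{j_*}\le\gamma<\gamma_{j_*+1}$. For $j\le j_*$, a \emph{scaling at level $j$} is an integer vector $d$ with
\[
1\le d\le n(n+1)H+1,\qquad\Phi_j^\top d\ge0 .
\]
The vector $d=1$ is a scaling at level $0$. Given a scaling at level $j$, we build a solver for $\Phi_j$ and $\Phi_j^\top$, and we use it to find the next scaling.

\emph{Step 1: a sparse approximation in one sweep.} Let $W:=\diag(d)P$. A sweep presents $2^bW$ as a sum of at most $n2^b$ nonzero integer increments, with total weight $2^{O(b)}$. We use the merge-and-reduce scheme~\cite{bs}. Each increment is a matrix of height zero. Whenever two stored matrices have the same height, we add them, compress the sum by Lemma~\ref{lem:compress}, and give the result the next height. The signs in that lemma can be chosen deterministically by exhaustive search.

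There are $O(b)$ heights. Take $\theta$ to be a small constant divided by $b$. By~\eqref{eq:compose}, the sum of the stored matrices, divided by $2^b$, is a $\frac1{10}$-approximation $\tilde W$ of $W$. Each stored matrix has $O(nb^8)$ entries of $O(b)$ bits, so the memory is $O(nb^{10})$.

\emph{Step 2: solving at level $j$.} Let
\[
B:=\diag(d)\Phi_j=\diag(d)-\gamma_jW,\qquad\tilde B:=\diag(d)-\gamma_j\tilde W .
\]
The row sums of $W$ are at most $d$. Its column sums, multiplied by $\gamma_j$, are also at most $d$. Expanding $\cE_W$ therefore gives
\[
\|x\|_B^2:=x^\top Bx\ge\frac{\gamma_j}2\cE_W(x)+\frac{1-\gamma_j}2\sum_sd(s)x(s)^2 .
\]
Thus $\|\cdot\|_B$ is a norm, and it is within a factor $2^{O(b)}$ of $\|\cdot\|_\infty$. Moreover,
\[
|x^\top(B-\tilde B)y|\le\tfrac15\|x\|_B\|y\|_B,\qquad x^\top\tilde Bx\ge\tfrac45\|x\|_B^2 .
\]
For $x=\tilde B^{-1}(\tilde B-B)y$, these inequalities imply $\|x\|_B\le\frac14\|y\|_B$. Hence the iteration
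\[
x\leftarrow x+\tilde B^{-1}(h-Bx)
\]
converges to $B^{-1}h$ with contraction factor $1/4$. The same argument applies to the transposed matrices.

Each iteration takes one sweep, to multiply by $P$ or $P^\top$. We round the iterates to a fixed grid of spacing $2^{-O(b)}$. Because the iteration is a contraction, the rounding errors accumulate only as a geometric series. Consequently, $O(b)$ sweeps solve a system in $\Phi_j$ or $\Phi_j^\top$, with right side of size $2^{O(b)}$, to any prescribed accuracy $2^{-O(b)}$.

\emph{Step 3: the next scaling.} Let $j<j_*$, and let $\bar x$ solve $\Phi_{j+1}^\top\bar x=(n+1)\mathbf 1$. The Neumann series shows that $n+1\le\bar x\le n(n+1)H$. The vector $\bar x$ is the fixed point of
\[
x\mapsto\Phi_j^{-\top}\big((n+1)\mathbf 1+2^{-j-1}P^\top x\big).
\]
This map is a $\frac12$-contraction in $\|\cdot\|_1$, since $\|\Phi_j^{-\top}\|_1\le2^j$. Hence $O(b)$ calls to Step 2, each with the same accuracy $2^{-O(b)}$, approximate $\bar x$ within $1/2$. Rounding gives an integer vector $d'$ with $\|d'-\bar x\|_\infty\le1$. Since $\|\Phi_{j+1}^\top\|_\infty\le n+1$, this vector is a scaling at level $j+1$. The old scaling and its sparse approximation can now be discarded.

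\emph{Step 4: the target system.} The vector $(I-\gamma P)^{-1}r$ is the fixed point of
\[
x\mapsto\Phi_{j_*}^{-1}\big(r+(\gamma-\gamma_{j_*})Px\big),
\]
which is a $\frac12$-contraction in $\|\cdot\|_\infty$. Another $O(b)$ calls to Step 2 approximate it within $2^{-b-1}$, and we round to the nearest multiples of $2^{-b}$.

There are $O(b)$ levels, and each takes $O(b^2)$ sweeps. Apart from the matrices of Step 1, only a constant number of vectors with $O(b)$-bit entries are stored.
\end{proof}

\section{Proof of Lemma~\ref{lem:pointer}}\label{app:pointer}

\begin{proof}
By averaging, we may fix the algorithm's randomness. Record its memory after every block. Each record is a function of the preceding record and of the function $f_t$ just read. The inputs that produce a given initial sequence of records therefore form a product set. Conditionally on such a sequence, $f_1,\dots,f_k$ are independent. The conditional law of $f_t$ changes only when block $t$ is read.

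For $t\le p$, let $\Sigma_t$ be the sequence of records just before block $t$ is read in sweep $t$. Let $\Sigma_k$ be the complete sequence. Define
\[
e_t:=\frac1m\sum_\iota\mathbb E\;d_{\rm TV}\big(\mathrm{Law}(y_t^\iota\mid\Sigma_t),\mathrm{Unif}[U]\big).
\]
Since $\Sigma_1$ is independent of $f_1$, we have $e_1=0$.

Fix $t\le p$. Let $d(\Sigma_t,\iota,y)\in[0,1]$ be the total variation distance between $\mathrm{Law}(f_{t+1}(\iota,y)\mid\Sigma_t)$ and the uniform law. Block $t+1$ is not read between $\Sigma_t$ and $\Sigma_{t+1}$. Thus $f_{t+1}$ has the same conditional law given either sequence. Given $\Sigma_{t+1}$, it is also independent of $y_t^\iota$, which depends only on $f_1,\dots,f_t$. By convexity of total variation,
\begin{equation}\label{eq:step}
e_{t+1}\le\frac1m\sum_\iota\mathbb E\,d(\Sigma_t,\iota,y_t^\iota)\le e_t+\frac1{mU}\sum_{\iota,y}\mathbb E\,d(\Sigma_t,\iota,y).
\end{equation}

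Expand the mutual information $I(f_{t+1};\Sigma_t)$ over the records by the chain rule. A record made after a block other than $t+1$ contributes zero, by conditional independence. There are at most $p$ remaining records, each of $Mn$ bits. Hence $I(f_{t+1};\Sigma_t)\le pMn$ nats. The entries of $f_{t+1}$ are independent, so
\[
\sum_{\iota,y}I\big(f_{t+1}(\iota,y);\Sigma_t\big)\le pMn .
\]
By the inequalities of Pinsker and Jensen, the last term of~\eqref{eq:step} is at most
\[
\sqrt{\frac{pMn}{2mU}}\le\frac1{10p}.
\]
It follows that $e_k\le0.1$. The output is a function of $\Sigma_k$, and $U$ is even. For some copy $\iota$, the parity of $y_k^\iota$ is therefore guessed correctly with probability at most $\frac12+e_k\le0.6$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{littman} M.~L. Littman, A.~R. Cassandra, and L.~P. Kaelbling, ``Learning policies for partially observable environments: Scaling up,'' in \emph{ICML}, 1995.

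\bibitem{anderson} D.~G. Anderson, ``Iterative procedures for nonlinear integral equations,'' \emph{Journal of the ACM}, 1965.

\bibitem{geist} M.~Geist and B.~Scherrer, ``Anderson acceleration for reinforcement learning,'' arXiv preprint, 2018.

\bibitem{sun} K.~Sun \emph{et al.}, ``Damped Anderson mixing for deep reinforcement learning: Acceleration, convergence, and stabilization,'' in \emph{NeurIPS}, 2021.

\bibitem{park} M.~Park, J.~Shin, and I.~Yang, ``Anderson acceleration for partially observable Markov decision processes: A maximum entropy approach,'' arXiv preprint, November 2022.

\bibitem{lerman} G.~Lerman and T.~Zhang, ``When windowed Anderson acceleration converges faster,'' arXiv:2610.30073, 2026.

\bibitem{quartz} T.~Quartz, J.~Liu, and H.~De~Sterck, ``On the global convergence of Anderson acceleration,'' arXiv:2612.02735, 2026.

\bibitem{goyal} V.~Goyal and J.~Grand-Cl\'ement, ``A first-order approach to accelerated value iteration,'' arXiv:1905.09963, 2019.

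\bibitem{lee} J.~Lee and E.~K. Ryu, ``Accelerating value iteration with anchoring,'' in \emph{NeurIPS}, 2023.

\bibitem{salgia} S.~Salgia and Y.~Chi, ``The sample-communication complexity trade-off in federated Q-learning,'' arXiv:2408.16981, 2024.

\bibitem{shihab} I.~F. Shihab, ``Locality, not spectral mixing, governs direct propagation in distributed offline dynamic programming,'' arXiv:2604.18615, 2026.

\bibitem{li} Z.~Li \emph{et al.}, ``Bridging the gap between Newton-Raphson method and regularized policy iteration,'' arXiv preprint, 2023.

\bibitem{akz} S.~Assadi, N.~Karpov, and Q.~Zhang, ``Distributed and streaming linear programming in low dimensions,'' arXiv:1903.05617, 2019.

\bibitem{as} S.~Assadi and J.~Sundaresan, ``Settling the pass complexity of streaming set cover,'' arXiv:2610.01007, 2026.

\bibitem{pb} M.~L. Puterman and S.~L. Brumelle, ``On the convergence of policy iteration in stationary dynamic programming,'' \emph{Mathematics of Operations Research}, 1979.

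\bibitem{cohen} M.~B. Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B. Rao, A.~Sidford, and A.~Vladu, ``Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs,'' in \emph{STOC}, 2017.

\bibitem{chu} T.~Chu, Y.~Gao, R.~Peng, S.~Sachdeva, S.~Sawlani, and J.~Wang, ``Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions,'' in \emph{FOCS}, 2018.

\bibitem{sv} A.~Ahmadinejad, J.~Peebles, E.~Pyne, A.~Sidford, and S.~Vadhan, ``Singular value approximation and sparsifying random walks on directed graphs,'' in \emph{FOCS}, 2023.

\bibitem{ajss} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford, ``Perron-Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications,'' in \emph{SODA}, 2019.

\bibitem{nw} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM Journal on Computing}, 1993.

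\bibitem{gm} S.~Guha and A.~McGregor, ``Tight lower bounds for multi-pass stream computation via pass elimination,'' in \emph{ICALP}, 2008.

\bibitem{cl} A.~Condon and R.~Ladner, ``Interactive proof systems with polynomially bounded strategies,'' \emph{Journal of Computer and System Sciences}, 1995.

\bibitem{gkr} S.~Goldwasser, Y.~T. Kalai, and G.~N. Rothblum, ``Delegating computation: Interactive proofs for muggles,'' in \emph{STOC}, 2008.

\bibitem{swwy} A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye, ``Variance reduced value iteration and faster algorithms for solving Markov decision processes,'' in \emph{SODA}, 2018.

\bibitem{ionides} E.~L. Ionides, ``Truncated importance sampling,'' \emph{Journal of Computational and Graphical Statistics}, 2008.

\bibitem{cd} S.~Chatterjee and P.~Diaconis, ``The sample size required in importance sampling,'' \emph{Annals of Applied Probability}, 2018.

\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Foundations of Computational Mathematics}, 2012.

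\bibitem{bs} J.~L. Bentley and J.~B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{Journal of Algorithms}, 1980.

\end{thebibliography}

\end{document}
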